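\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\vdashv}{\mathrel{\vdash\!\dashv}}
\newcommand{\tto}{\twoheadrightarrow}

\title{Criteria for Church-Rosser Modulo of\\ Terminating Left-Linear Term Rewriting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
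Aoto and Toyama prove confluence of a rewrite system by splitting it into a
terminating left-linear part $\cS$ and a reversible part $\cP$, and showing that
$\cS$ is Church-Rosser modulo $\cP$. Apart from rules relative to which $\cS$
terminates, a critical pair may be closed with only one parallel $\cP$-step.
We give a criterion that allows arbitrary equations in $\cP$ and any number of
closing steps, provided that these steps decrease in an order on proof terms.
It strictly generalizes both criteria of Aoto and Toyama as well as Huet's criterion.
When $\cP$ makes some symbols commutative and others associative and commutative (AC),
we also give a finite test that is necessary and sufficient for Church-Rosser modulo.
The test requires termination only modulo the associativity of those AC-symbols that
are roots of left-hand sides. In particular, Church-Rosser modulo commutativity
is decidable for terminating left-linear systems. For general reversible $\cP$
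the property is undecidable, even if $\cP$ has a decidable word problem.
\end{abstract}

\section{Introduction}

A term rewriting system (TRS) that contains laws such as commutativity does not
terminate, so joinability of its critical pairs does not imply its confluence.
The usual remedy is to separate these laws $\cP$ from the remaining rules $\cS$ and
to show that $\cS$ is Church-Rosser modulo $\cP$. For left-linear $\cS$,
Huet \cite{Hue80} characterized this property by critical pairs, assuming that $\cS$
terminates modulo $\cP$.

That assumption is strong. It fails when a rule loops in the presence of
commutativity, and it fails for every non-empty $\cS$ when $\cP$ contains an
idempotence law. Building on \cite{JKR83}, Aoto and Toyama \cite{AT12} require only
termination relative to a chosen part $\cP'$ of $\cP\cup\cP^{-1}$. In return, the other
laws may be used in just one (parallel) step when a critical pair is closed, and the
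resulting conditions are sufficient but not necessary. This paper addresses both
limitations. The following example shows what is at stake.

\begin{exa}\label{ex:tpl}
Let $\cP$ consist of associativity and commutativity of $+$, and let
\[
\cS_1=\left\{
\begin{array}{rcl@{\qquad}rcl}
\m0+y&\to&y & \m s(x)+y&\to&\m s(x+y)\\
x+\m0&\to&x & x+\m s(y)&\to&\m s(x)+y\\
\m{tpl}(x)&\to&x+(x+x) & \m{tpl}(x+y)&\to&\m{tpl}(x)+\m{tpl}(y)
\end{array}\right\}.
\]
The rules for addition are taken from \cite{AT12}. The rule
$x+\m s(y)\to\m s(x)+y$ loops with commutativity, which therefore cannot belong to
$\cP'$. The term $\m{tpl}(x+y)$ has the normal forms $(x+y)+((x+y)+(x+y))$ and
$(x+(x+x))+(y+(y+y))$. One parallel step does not connect them, even up to
associativity. However, the steps that do connect them contain no $\m{tpl}$.
If steps are written as terms, with new symbols for the laws, then a path order makes
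all of them smaller than $\m{tpl}(x+y)$. Commutativity itself need not be compatible
with this order.
\end{exa}

Throughout, $\cS$ is left-linear and terminating. Our results are as follows.
\begin{enumerate}[(1)]
\item For an arbitrary finite set $\cP$ of equations we give a sufficient criterion
based on orders of this kind (Theorem~\ref{thm:main}). It contains Theorems 3.8 and 3.28
of \cite{AT12}, which are incomparable, together with Huet's criterion. It also applies
to pairs $(\cS,\cP)$ on which all three fail.
\item For commutative and AC-symbols we give a finite criterion that is necessary and
sufficient for Church-Rosser modulo (Theorem~\ref{thm:exact}). It assumes termination
modulo associativity of the AC-symbols at the roots of left-hand sides.
Commutativity does not enter the termination assumption.
\item No computable necessary and sufficient criterion exists for all reversible $\cP$,
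even when the word problem is decidable (Theorem~\ref{thm:undec}).
\end{enumerate}
Section~\ref{sec:order} proves (1) and compares it with earlier work.
Section~\ref{sec:exact} proves (2) and (3), and does not depend on (1).

\section{Confluence criterion based on step orders}\label{sec:order}

We fix notation and recall the known criteria (subsection 1), introduce step terms
(subsection 2), and prove the new criterion (subsection 3). Examples (subsection 4) and
related works (subsection 5) follow.

\subsection{Preliminaries}

We use standard notation \cite{BN98}. The signature is finite, $\cS$ is a finite TRS,
and $\cP$ is a finite set of equations. We write $\to$ for $\to_\cS$, $\cP^\pm$ for
$\cP\cup\cP^{-1}$, and $\sim$ for $\leftrightarrow^*_\cP$. The words \emph{redex},
\emph{normal} and \emph{reducible} refer to $\cS$ unless stated otherwise.
The \emph{pattern} of a redex $l\sigma$ consists of the function symbol occurrences
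contributed by $l$. The set of variables of $t$ is $\cV(t)$.

The TRS $\cS$ is \emph{Church-Rosser modulo} $\cP$ (CRM) if
${\leftrightarrow^*_{\cS\cup\cP}}\subseteq{\to^*}\circ{\sim}\circ{\gets^*}$.
If in addition $\cP$ is a confluent TRS, then $\cS\cup\cP$ is confluent, since the
$\sim$-part can be joined in $\cP$. This applies in particular when $\cP$ is
\emph{reversible}, that is, ${\to_\cP}\subseteq{\gets^*_\cP}$.
We use one abstract result.

\begin{lem}[Lemma 2.1 of \cite{AT12}]\label{lem:ars}
Let $\to_\alpha$ and $\vdashv_\alpha$ be relations indexed by a set with a well-founded
order, each $\vdashv_\alpha$ being symmetric. Suppose that every pair in
${\gets_\alpha}\circ{\to_\beta}$ or in ${\vdashv_\alpha}\circ{\to_\beta}$ is connected
by a conversion in which each step has an index below $\alpha$ or below $\beta$.
Then $\bigcup_\alpha{\to_\alpha}$ is Church-Rosser modulo
$(\bigcup_\alpha{\vdashv_\alpha})^*$.
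\end{lem}

In this section $\cP'\subseteq\cP^\pm$ is a TRS, possibly empty, relative to which
$\cS$ terminates. Put ${\Rightarrow}={\to_{\cS\cup\cP'}}$ and
${>}={\to}\circ{\Rightarrow^*}$. Then $>$ is a well-founded order closed under contexts
and substitutions. Its reflexive closure is $\ge$. The criteria to be improved read as
follows.

\begin{prop}[Theorems 3.28 and 3.8 of \cite{AT12}]\label{prop:AT}
Let $\cS$ be left-linear and $\cP$ reversible, and let $\vdashv$ denote a possibly empty
parallel $\cP^\pm$-step. Then $\cS\cup\cP$ is confluent if the following hold.
\begin{enumerate}[(i)]
\item Each critical pair $\langle u,v\rangle$ of $\cS$ satisfies
$u\Rightarrow^*a\vdashv b\Leftarrow^*v$ for some $a,b$.
\item For each critical peak of an $\cS$-rule on a $\cP^\pm$-rule, and each inner
parallel critical peak of $\cP^\pm$-rules on an $\cS$-rule, the $\cS$-reduct $u$ and the
$\cP^\pm$-reduct $v$ satisfy $u\Rightarrow^*a\vdashv b\le v$ for some $a,b$.
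For peaks of the second kind, every variable in a subterm rewritten by $a\vdashv b$
must occur in a $\cP^\pm$-redex of the peak.
\end{enumerate}
For linear $\cS$ one may instead let $\vdashv$ be $\leftrightarrow^=_\cP$, use ordinary
critical peaks, and omit the variable condition.
\end{prop}

\subsection{Step terms and critical steps}

We represent $\cP$-steps by proof terms \cite[Chapter 8]{Ter03}. For each equation
$l\approx r$ in $\cP$, with variables $\vec x=x_1,\dots,x_k$, take two new $k$-ary
\emph{equation symbols} $e$ and $\bar e$. Put $l_e=r_{\bar e}=l$, $r_e=l_{\bar e}=r$ and
$\bar{\bar e}=e$. Terms over the enlarged signature are \emph{step terms}, and those
without equation symbols are \emph{plain}. The maps $\src$ and $\tgt$ fix variables,
commute with the original symbols, and satisfy
\[
\src(e(\mu_1,\dots,\mu_k))=l_e[x_i:=\src(\mu_i)],\qquad
\tgt(e(\mu_1,\dots,\mu_k))=r_e[x_i:=\tgt(\mu_i)].
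\]
Thus $\src(\mu)\sim\tgt(\mu)$. Exchanging every $e$ with $\bar e$ gives a step term
$\bar\mu$ with source and target exchanged.

For a context $C$ and a substitution $\sigma$ over the enlarged signature, we write
$C_0,\sigma_0$ for their sources and $C_1,\sigma_1$ for their targets. Equations may
copy or erase variables, so $C_0$ and $C_1$ may have any number of holes. The notation
$C_i[t]$ fills all of them.

We consider three sets of step terms: $\cM_1$, with at most one equation symbol;
$\cM_\parallel$, with no equation symbol below another; and the set $\cM_\infty$ of all
step terms. From now on $\cM$ is one of these. It is closed under $\mu\mapsto\bar\mu$ and
under plain one-hole contexts and plain substitutions. Moreover, $C[\nu\sigma]\in\cM$
implies $\nu\in\cM$.

Each function symbol occurrence in $\src(\mu)$ has an \emph{origin} in $\mu$: either an
occurrence of the same symbol, or the occurrence of $e$ whose side $l_e$ contributed it.

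\begin{defi}[critical step]
A \emph{critical step} is a pair $(\nu,u)$ in which $\nu$ is a linear step term and
$\src(\nu)\to u$ by a redex with two properties. The root of the redex originates at the
root of $\nu$, and each non-variable position of $\nu$ is at or above the origin of a
symbol of the pattern.
\end{defi}

The critical steps with plain $\nu$ are just the rules of $\cS$. In any critical step, a
symbol of $\nu$ that is not the origin of a pattern symbol must be an $e$ for which $l_e$
is a variable. Hence, up to renaming, there are finitely many critical steps with
$\nu\in\cM_\parallel$. There are finitely many in all if no side of an equation is a
variable.

\begin{lem}\label{lem:crit}
Let $\cS$ be left-linear and $\src(\mu)\to t$. Then $\mu=C[\nu\sigma]$ for a critical
step $(\nu,u)$ such that $C_0$ has at least one hole and $t\to^*C_0[u\sigma_0]$.
\end{lem}

\begin{proof}
Let $q$ be the origin of the root of the redex. The redex lies in one copy of
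$\src(\mu|_q)$, and all symbols of its pattern originate at or below $q$. Form $\nu$ from
$\mu|_q$ by keeping the paths to these origins and replacing the remaining maximal
subterms by distinct variables. Then $\mu=C[\nu\sigma]$ with the hole of $C$ at $q$.
The whole pattern is present in $\src(\nu)$, so by left-linearity it forms a redex there.
Let $u$ be the result of contracting it. The given step rewrites $\src(\nu)\sigma_0$ to
$u\sigma_0$ in one hole of $C_0$, and we repeat it in the others.
\end{proof}

\begin{defi}[safe pair]
A pair $(\nu,\nu')$ is \emph{$\cM$-safe} if $C[\nu\sigma]\in\cM$ implies
$C[\nu'\sigma]\in\cM$ for all $C$ and $\sigma$ over the enlarged signature.
\end{defi}

\begin{lem}\label{lem:safe}
Every pair is $\cM_\infty$-safe. If $\nu,\nu'\in\cM$ and $\cV(\nu')\subseteq\cV(\nu)$,
then $(\nu,\nu')$ is $\cM$-safe in each of the following cases.
\begin{enumerate}[(1)]
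\item $\cM=\cM_1$, and $\nu$ is not plain or $\nu'$ is plain and linear.
\item $\cM=\cM_\parallel$, the term $\nu'$ is plain if $\nu$ is, and each variable below
an equation symbol in $\nu'$ also occurs below one in $\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
The first claim is trivial. Let $C[\nu\sigma]\in\cM$.
(1) If $\nu$ is not plain, then $C$ and all $x\sigma$ with $x\in\cV(\nu)$ are plain.
If $\nu'$ is plain and linear, the replacement neither creates nor copies an equation
symbol.
(2) If both terms are plain, the replacement creates no nesting. Otherwise no equation
symbol is above the hole of $C$, and $x\sigma$ is plain for each $x$ below an equation
symbol of $\nu'$.
\end{proof}

\begin{defi}[step order]
A \emph{step order} consists of a preorder $\succsim$ and a well-founded order
${\succ}\subseteq{\succsim}$ on step terms. Both are closed under contexts and
substitutions, ${\succsim}\circ{\succ}\circ{\succsim}\subseteq{\succ}$, and
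\begin{enumerate}[(1)]
\item $l\succsim r$ for all $l\to r\in\cS$;
\item $e(\vec x)\succsim l_e$ and $e(\vec x)\succsim\bar e(\vec x)$ for every equation
symbol $e$;
\item $l_e\succsim e(\vec x)$ whenever $l_e\to r_e\in\cP'$.
\end{enumerate}
Plain terms $a,b$ are \emph{linked below} $\nu$ if there are step terms
$\nu_1,\dots,\nu_k\prec\nu$, with $k\ge1$, such that $a=\src(\nu_1)$,
$\tgt(\nu_i)=\src(\nu_{i+1})$ for $i<k$, and $\tgt(\nu_k)=b$.
\end{defi}

Condition (2) gives $e(\vec x)\succsim r_e$. Hence $\mu\succsim\src(\mu)$,
$\mu\succsim\tgt(\mu)$ and $\mu\succsim\bar\mu$ for every $\mu$. The two sides of an
equation outside $\cP'$ need not be comparable.

\begin{lem}\label{lem:split}
For every step term $\mu$ there is a conversion from $\src(\mu)$ to $\tgt(\mu)$ whose
steps are given by terms $\rho\in\cM_1$ with $\mu\succsim\rho$.
\end{lem}

\begin{proof}
We use induction on $\mu$. A variable needs no step. If $\mu=f(\mu_1,\dots,\mu_k)$ with an
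original symbol $f$, put $w=f(\vec x)$. If $\mu=e(\mu_1,\dots,\mu_k)$, first take the step
$e(\src(\mu_1),\dots,\src(\mu_k))$ and put $w=r_e$. In both cases
$\mu\succsim w[x_i:=\mu_i]$. Convert $w[x_i:=\src(\mu_i)]$ into $w[x_i:=\tgt(\mu_i)]$ by
the induction hypothesis, treating one variable occurrence of $w$ at a time. Each step
arises from $w[x_i:=\mu_i]$ by replacing every inserted $\mu_i$ with a term
$\precsim\mu_i$.
\end{proof}

\subsection{Confluence criterion}

\begin{thm}[criterion based on step orders]\label{thm:main}
Let $\cP$ be a finite set of equations, and let $\cS$ be left-linear and terminating
relative to a TRS $\cP'\subseteq\cP^\pm$. Fix
$\cM\in\{\cM_1,\cM_\parallel,\cM_\infty\}$ and a step order. Suppose the following.
\begin{enumerate}[(i)]
\item For each critical peak $u\gets s\to v$ of $\cS$ there are $a,b$ with
$u\Rightarrow^*a$ and $v\Rightarrow^*b$ such that
\begin{enumerate}[(a)]
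\item $a$ and $b$ are linked below $s$, or
\item $a=\src(\nu')$ and $b=\tgt(\nu')$ for some $\nu'\in\cM$ with $s\succsim\nu'$.
\end{enumerate}
\item For each critical step $(\nu,u)$ with $\nu\in\cM$ there are $a,b$ with
$u\Rightarrow^*a$ and $\tgt(\nu)\ge b$ such that
\begin{enumerate}[(a)]
\item $a$ and $b$ are linked below $\nu$, or
\item $a=\src(\nu')$ and $b=\tgt(\nu')$, where $\nu\succsim\nu'$ and $(\nu,\nu')$ is
$\cM$-safe.
\end{enumerate}
\end{enumerate}
Then $\cS$ is Church-Rosser modulo $\cP$. If $\cP$ is a confluent TRS, for instance a
reversible one, then $\cS\cup\cP$ is confluent.
\end{thm}

\begin{proof}
We apply Lemma~\ref{lem:ars}. An index is a pair $(\mu,X)$ of a step term and a finite
multiset of plain terms. We put $(\mu',X')$ below $(\mu,X)$ if $\mu\succ\mu'$, or if
$\mu\succsim\mu'$ and $X>_{\mathrm{mul}}X'$. This order is well-founded. An $\cS$-step
from $c$ has index $(c,\{c\})$. Each $\mu\in\cM$ gives a symmetric step
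$\src(\mu)\vdashv\tgt(\mu)$ with index $(\mu,\{\src(\mu),\tgt(\mu)\})$. These symmetric
steps generate $\sim$. We shall use the following observation.

\smallskip
$(*)$ \emph{Let $\alpha=(\mu,X)$, $c\in X$, $\mu\succsim c$ and $c\to c'\Rightarrow^*d$.
Then the steps from $c'$ to $d$ have indices below $\alpha$. If $X$ has two elements, so
does the step $c\to c'$.}
\smallskip

Indeed, a $\cP'$-step $w\Rightarrow w'$ is given by some $\rho\in\cM_1$ with
$w\succsim\rho\succsim w'$, and an $\cS$-step $w\to w'$ satisfies $w\succsim w'$. So all
first components are $\precsim\mu$. All terms from $c'$ onwards are $<c$, and in the last
claim $\{c\}$ is a proper submultiset of $X$.

\emph{Peaks.} Let $t_1\gets t\to t_2$ and $\alpha=(t,\{t\})$. If $t_1$ and $t_2$ are
joinable, $(*)$ applies. Otherwise, by the critical pair lemma, the peak is, up to
symmetry, $C[u\sigma]\gets C[s\sigma]\to C[v\sigma]$ for a critical peak
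$u\gets s\to v$. Take $a,b$ from (i). By $(*)$ it remains to connect $C[a\sigma]$ and
$C[b\sigma]$, which are both $<t$. In case (a), each $C[\nu_i\sigma]$ is $\prec t$, and
Lemma~\ref{lem:split} turns it into steps with first components $\prec t$. In case (b),
$C[\nu'\sigma]$ belongs to $\cM$ and its index is below $\alpha$.

\emph{A symmetric step followed by an $\cS$-step.} Let $\mu\in\cM$ have index $\alpha$.
The indices of $\mu$ and $\bar\mu$ have the same indices below them, so we may assume that
the $\cS$-step is $\src(\mu)\to t$. Write $\mu=C[\nu\sigma]$ as in Lemma~\ref{lem:crit}.
Then $\nu\in\cM$, and (ii) yields $a,b$ with
\[
\src(\mu)\to t\Rightarrow^*C_0[a\sigma_0],\qquad
\tgt(\mu)=C_1[\tgt(\nu)\sigma_1]\ge C_1[b\sigma_1].
\]
By $(*)$ all these steps have indices below $\alpha$. It remains to connect
$C_0[a\sigma_0]$ with $C_1[b\sigma_1]$.

In case (b) they are the source and target of $C[\nu'\sigma]$. This term is
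$\precsim\mu$ and belongs to $\cM$ by safety. Its source is $<\src(\mu)$ and its target is
$\le\tgt(\mu)$, so its index is below $\alpha$.

In case (a) they are connected by the consecutive step terms
\[
C[\nu_1\sigma],\quad C_1[\nu_2\sigma_1],\quad\dots,\quad C_1[\nu_k\sigma_1].
\]
Each is $\prec\mu$, since $\mu\succ C[\nu_i\sigma]\succsim C_1[\nu_i\sigma_1]$.
Lemma~\ref{lem:split} replaces each of them by steps in $\cM_1\subseteq\cM$ whose first
components are $\prec\mu$.
\end{proof}

With $\cM=\cM_1$ only overlaps of one rule with one rule or equation have to be inspected.
With $\cM=\cM_\infty$ nested steps are allowed and no variable condition remains.

\subsection{Examples and comparison}

\begin{prop}\label{prop:subsume}
The hypotheses of Theorem~\ref{thm:main} can be met in each of the following cases.
\begin{enumerate}[(1)]
\item Either version of Proposition~\ref{prop:AT} applies.
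\item Huet's criterion \cite[Theorem 3.3]{Hue80} applies. That is, $\cV(l)=\cV(r)$ for all
$l\approx r\in\cP$, the TRS $\cS$ is left-linear and terminating modulo $\cP$, and all
critical pairs of $\cS$, and between $\cS$ and $\cP^\pm$, lie in
${\to^*}\circ{\sim}\circ{\gets^*}$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $\succsim$ relate all step terms and let $\succ$ be empty. Take
$\cM=\cM_\parallel$, or $\cM=\cM_1$ for the linear version. We use alternative (b)
throughout. Condition (i) is immediate. For a plain critical step $(l,r)$ take
$a=b=\nu'=r$, which is safe by Lemma~\ref{lem:safe}.

Let $(\nu,u)$ be a critical step with $\nu\in\cM$ not plain. If the root of $\nu$ is an
equation symbol, then it is the only one. The peak formed by $u$, $\src(\nu)$ and
$\tgt(\nu)$ is then trivial or an instance of a critical peak of an $\cS$-rule on a
$\cP^\pm$-rule. Otherwise the equation symbols of $\nu$ stand at parallel inner
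non-variable positions of a left-hand side of $\cS$. The peak is then an instance of an
inner parallel critical peak, which is an ordinary one if $\cM=\cM_1$. In all cases
instantiate the closing sequence and let $\nu'\in\cM$ represent its middle step.
Reversible rules preserve the set of variables, so $\cV(\nu')\subseteq\cV(\nu)$.
Lemma~\ref{lem:safe} gives safety. Its requirement on variables in case (2) is automatic if
the root of $\nu$ is an equation symbol, and otherwise follows from the variable condition
of Proposition~\ref{prop:AT}.

(2) Take $\cM=\cM_1$ and $\cP'=\emptyset$. Let $\mu\succsim\mu'$ mean
$\src(\mu)\mathrel{({\to}\cup{\sim})^*}\src(\mu')$, and let $\mu\succ\mu'$ mean the same
with at least one $\cS$-step. This is a step order; closure of $\succ$ under contexts holds
because equations preserve variables. Each critical step in $\cM_1$ is a rule, a trivial
peak, or an instance of a critical peak between $\cS$ and $\cP^\pm$. So it closes with some
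$a\sim b$, as does each critical peak of $\cS$. Every term equivalent to $a$ is reached
from the top of the peak using at least one $\cS$-step. Hence alternative (a) holds.
\end{proof}

In the next two examples $\cM=\cM_1$ and $\cP'=\emptyset$. The step order is a
lexicographic path order, applied after identifying $e$ with $\bar e$. It orients all rules
strictly, which gives termination and disposes of the plain critical steps.

\begin{exa}\label{ex:tpl2}
Consider Example~\ref{ex:tpl}. Put $\m{tpl}$ above the equation symbols, these above $+$,
and $+$ above $\m s$ and $\m0$. Compare the arguments of $+$ from right to left.
Every normal form is $\m s^k(w)$, where $w$ is $\m0$ or is built from $+$ and variables.
Interpreting terms in the natural numbers shows that convertible normal forms are
AC-equivalent. We check that Theorem~\ref{thm:main} applies.

A critical peak or critical step involving $\m{tpl}$ has $\m{tpl}$ at its root. The steps
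between the normal forms of its two ends contain no $\m{tpl}$ and no new variables, so
alternative (a) holds. The remaining critical peaks are joinable. The remaining non-plain
critical steps have the form $e(t_1,\dots,t_k)$, where one $t_i$ is $\m0$ or $\m s(x_i)$ and
every other $t_j$ is $x_j$. In the first case the two normal forms coincide. In the second
they are the source and target of the smaller term $\m s(e(\vec x))$.

None of the three earlier criteria applies to $(\cS_1,\cP)$. The system is not linear and
does not terminate modulo $\cP$, and $\cP'$ can contain only associativity rules.
For the critical pair at $\m{tpl}(x+y)$, Proposition~\ref{prop:AT} would therefore need one
parallel step that changes the word of leaves $xyxyxy$ into $xxxyyy$. Such a step rotates
disjoint factors of the word. The prefixes of lengths $2$, $3$ and $4$ contain different
numbers of $x$ in the two words, so letters $2$ to $5$ lie in one rotated factor. But a
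rotation of an alternating word has at most one pair of equal adjacent letters, whereas
$xxyy$ has two.
\end{exa}

\begin{exa}
Let $\cP$ state that $\cup$ is associative, commutative and idempotent, and let $\cS$
consist of
\[
(x\cup y)\times z\to(x\times z)\cup(y\times z),\qquad
x\times(y\cup z)\to(x\times y)\cup(x\times z).
\]
The law $x\cup x\approx x$ cannot be part of a reversible TRS. Termination modulo $\cP$
fails, since $t\to t'$ gives $t\sim t\cup t\to t'\cup t$.
Put $\times$ above the equation symbols, and these above $\cup$. The top of each critical
peak, and the term $\nu$ of each critical step, is $\nu_1\times\nu_2$, where $\nu_1,\nu_2$
do not contain $\times$ and are not both variables. Both ends normalize to unions of exactly
the products $x\times y$ with $x\in\cV(\nu_1)$ and $y\in\cV(\nu_2)$. These unions are
connected by step terms built from those products, $\cup$ and equation symbols. All such
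terms are smaller than $\nu_1\times\nu_2$. Hence $\cS$ is CRM.
\end{exa}

\begin{exa}\label{ex:safe}
Safety cannot be omitted. Let $\cP=\{\m a\to\m b,\ \m b\to\m a\}$ and let $\cS$ consist of
\[
\begin{array}{lllll}
\m d(x)\to\m f(x,x),&\m f(\m a,\m a)\to\m h(\m a),&\m f(\m a,\m b)\to\m h(\m b),&
\m f(\m b,\m a)\to\m h(\m b),&\m f(\m b,\m b)\to\m1,\\
\m h(x)\to\m g(x,x),&\m g(\m b,\m b)\to\m d(\m b),&\m g(\m a,\m b)\to\m d(\m a),&
\m g(\m b,\m a)\to\m d(\m a),&\m g(\m a,\m a)\to\m0.
\end{array}
\]
This system is orthogonal and terminating. Every non-plain critical step in $\cM_1$ closes
with at most one $\cP$-step, below $\m d$ or $\m h$. So for the trivial step order all
hypotheses hold except $\cM_1$-safety of the two duplicating rules. Yet
$\m0\gets^*\m d(\m a)\sim\m d(\m b)\to^*\m1$. In particular, linearity cannot simply be
weakened to left-linearity in Theorem 3.8 of \cite{AT12}.
\end{exa}

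\subsection{Related works}

At the abstract level, decreasing diagrams for CRM \cite{FvO13} go beyond
Lemma~\ref{lem:ars}. Our contribution is a labeling whose decrease can be checked on
critical overlaps. Its second component is the labeling of \cite{AT12}, and its first
component is what admits long closing conversions. Later refinements of Huet's theorem,
such as the restriction to prime critical pairs \cite{NHM}, keep termination modulo $\cP$.
The approaches of \cite{JK86,KH12} admit non-left-linear rules, but they also need
termination modulo, or relative to, all of $\cP$.

Several ingredients are known from other settings. Connecting a critical pair below its
peak goes back to Winkler and Buchberger \cite{WB}, and orders on proofs to Bachmair and
Dershowitz \cite{BD94}. Critical steps in $\cM_\infty$ are a version, for arbitrary
equations, of Okui's simultaneous critical pairs \cite{Oku98}, which Kirk and Middeldorp
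\cite{KM25} express by proof terms. Felgenhauer \cite{Fel15} labels multi-steps. Requiring a
strict decrease for duplicating rules appears in \cite{HM11,ZFM15}, and
Example~\ref{ex:safe} is in the spirit of a counterexample in \cite{HM11}.
The confluence criteria of these papers, and of \cite{HNOO19,SH24}, can be applied to
$\cS\cup\cP$ when that system is left-linear. They do not conclude CRM, and we do not claim
to subsume them.

\section{Necessary and sufficient criterion for commutativity and AC}\label{sec:exact}

We now show that, for commutativity and AC, a failure of CRM is always visible on a small
term. After the preliminaries (subsection 1), we treat equivalence classes that contain a
normal term (subsection 2) and then all classes (subsection 3). Finally we discuss the scope
of the result (subsection 4).

\subsection{Preliminaries}

Some binary symbols are declared commutative, and some others are declared AC.
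Until Theorem~\ref{thm:undec}, $\cP$ consists of the corresponding laws. Let $\simeq$ be
the congruence generated by the \emph{associativity} laws of those AC-symbols that are the
root of a left-hand side of $\cS$. We assume
\begin{itemize}
\item[(T)] $\cS$ is left-linear and ${\to}\circ{\simeq}$ is well-founded.
\end{itemize}
Let $n\ge2$ bound the total number of positions in the left-hand sides of $\cS$, and put
$B=n^22^n$. A \emph{node} of a term $t$ is a non-variable position, and $|t|$ is the number
of nodes. The criterion is
\begin{itemize}
\item[(K)] if $s\sim t$ are linear terms with $|s|\le nB$, then every normal form of $s$ is
equivalent to every normal form of $t$.
\end{itemize}
Here and below, \emph{equivalent} and \emph{class} refer to $\sim$.

A \emph{cluster} is a maximal connected set of nodes carrying the same AC-symbol, or a single
node carrying another symbol. The subterms immediately below an AC-cluster are its
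\emph{summands}. Contracting each cluster to one node gives the \emph{flattening} of a term.
Two terms are equivalent exactly when their flattenings agree up to the order of the
arguments of commutative and AC-symbols. In particular their clusters correspond.
A \emph{variable sum} is a non-variable term built from one AC-symbol and variables.

A \emph{slice} of $t$ is a decomposition $t=C[u\sigma]$ in which $u$ is linear and its nodes
form a non-empty union of clusters of $t$. We also call $u$ a slice. It is \emph{proper} if
$|u|<|t|$ or $t$ is not linear.

\begin{lem}\label{lem:slice}
Let $t=C[u\sigma]$ be a slice and $s\sim t$. Then $s$ has a slice $C'[u'\sigma']$ with
$u'\sim u$ such that $C'[w'\sigma']\sim C[w\sigma]$ whenever $w'\sim w$ and
$\cV(w)\subseteq\cV(u)$. One slice is proper if and only if the other is.
\end{lem}

\begin{proof}
Transport the clusters of $u$ along the correspondence of flattenings. This gives
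$u'\sim u$, $C'\sim C$, and $x\sigma'\sim x\sigma$ for $x\in\cV(u)$. Equivalence preserves
size and linearity.
\end{proof}

A redex of a linear term is \emph{covering} if its pattern meets every cluster. A term with a
covering redex has at most $n$ clusters. By left-linearity, any redex of any term gives a
covering redex of the slice formed by the clusters that meet its pattern.

\begin{lem}\label{lem:cover}
Let $s$ be a linear term with a covering redex, and let $K$ be a cluster of $s$.
\begin{enumerate}[(1)]
\item If $K$ has more than $n$ nodes, then $s=C[s'\sigma]$ for a linear $s'$ with a covering
redex, whose flattening is that of $s$ with one variable summand of $K$ deleted.
\item If $K$ has more than $B$ nodes, then some $s'\simeq s$ contains a redex and, outside its
pattern, a variable sum of at least three variable summands of $K$.
\end{enumerate}
\end{lem}

\begin{proof}
Let the redex be $l\theta$, at position $p$. No cluster lies entirely outside the pattern.
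Hence, for $x\in\cV(l)$, the term $x\theta$ is a variable or a variable sum belonging to the
cluster of its parent. For the same reason, if $p$ is not the root, then the whole path from
the root to $p$ lies in one cluster, and the subterms branching off above $p$ are variables or
variable sums in that cluster. The symbol of this cluster is then the root of $l$, so
$\simeq$ contains its associativity. Write $+$ for the symbol of $K$.

(1) Some node of $K$ is outside the pattern. If a variable sum in $K$ lies outside the
pattern, replace a subterm $y+z$ of it, with $y,z$ variables, by $y$. Otherwise $K$ has a
node above $p$, and $s$ is $s'+y$ or $y+s'$ with the redex in $s'$.

(2) At most $n-1$ summands of $K$ are not variables, so at least $B+3-n\ge2n+5$ are. If some
$x\theta$ contains three of them, take $s'=s$. Otherwise at most $2n$ lie in $l\theta$.
Then at least five branch off above $p$, and three of these lie on the same side of
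$l\theta$. Use associativity to collect all variables on that side into one subterm, leaving
$l\theta$ intact.
\end{proof}

\subsection{Classes containing a normal term}

\begin{lem}\label{lem:pump}
Let $u$ be a linear normal term with at most $n$ clusters, and let $K$ be a cluster with more
than $B$ nodes. For some $d$ with $1\le d\le2^n$ there is a normal term whose flattening is
that of $u$ with $d$ variable summands of $K$ deleted.
\end{lem}

\begin{proof}
If $K$ contains the root of a subterm $y+z$ with $y,z$ variables, replace that subterm by
$y$. The result is normal, because $u$ is an instance of it.

Otherwise each lowest node of $K$ has a non-variable summand as an argument. So $K$ is the
union of fewer than $n$ downward paths, and one of them has more than $n2^n$ nodes. Along
this path the number of non-variable summands of $K$ below the current node does not
increase, and it takes at most $n$ values. It is therefore constant on a segment of $2^n+1$
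consecutive nodes. At each node of the segment except the last, the argument off the path is
a variable, since it contains neither a non-variable summand nor a subterm $y+z$.

Define the \emph{profile} of a term as the set of subterms of left-hand sides of which it is
an instance. There are at most $2^n$ profiles. By left-linearity, the profile of
$f(w_1,\dots,w_k)$ depends only on $f$ and the profiles of the $w_i$. Two nodes $p<q$ of the
segment carry subterms with the same profile. Replacing $u|_p$ by $u|_q$ deletes between $1$
and $2^n$ variable summands and changes no profile at the remaining nodes. So the result is
normal.
\end{proof}

\begin{lem}\label{lem:normal}
Assume (T) and (K), and let $s$ be equivalent to a normal term. If $s$ is reducible, then
$s\to^+s'\sim s$ for some $s'$. Consequently $s$ has a normal form equivalent to $s$.
\end{lem}

\begin{proof}
The second claim follows from the first by termination. Let $s$ be reducible and $s\sim u$
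with $u$ normal. The property of having an equivalent proper reduct passes from a term $w$ to
every $C[w\sigma]$. By Lemma~\ref{lem:slice} we may therefore pass to slices, and assume that
$s$ is linear and has a covering redex.

Suppose that a cluster has more than $B$ nodes. Delete $d$ of its variable summands from $u$
by Lemma~\ref{lem:pump}. Delete $d$ variable summands from the corresponding cluster of $s$ by
$d$ applications of Lemma~\ref{lem:cover}(1), which is possible as $B-2^n\ge n$. After a
renaming the two new terms are equivalent, and it suffices to prove the claim for them.
Repeating this, we reach $|s|\le nB$. Now (K) shows that a normal form of $s$ is equivalent to
$u$, hence to $s$.
\end{proof}

\subsection{Criterion for Church-Rosser modulo}

Put ${\tto}=({\to}\cup{\simeq})^*$, and let $\NF(t)$ be the set of normal terms $u$ with
$t\tto u$. This set is non-empty.

\begin{defi}[settled term]
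A term $t$ is \emph{settled} if there is a class $\Phi(t)$ such that
$\NF(t)\subseteq\Phi(t)$ and $\NF(s)\cap\Phi(t)\ne\emptyset$ for all $s\sim t$.
\end{defi}

If $s$ and $t$ are settled, and $s\sim t$ or $s\tto t$, then $\Phi(s)=\Phi(t)$. If $\pi$ is a
permutation of variables and $t$ is settled, then $\pi t$ is settled and
$\Phi(\pi t)=\pi\Phi(t)$.

Write $t\rhd u$ if $t=C[u\sigma]$ with $u$ linear, and either $|u|<|t|$ or $t$ is not linear.
We say that $u$ is \emph{below} $t$ if $(t,u)$ is in the transitive closure of
${\simeq}\circ({\to}\cup{\rhd})$. This relation is well-founded, by the usual argument for
rewriting combined with encompassment \cite{DJ90}. Steps of $\to$ and $\simeq$ lift from $u$
to $C[u\sigma]$, so by (T) a descending chain has finitely many $\cS$-steps. After these,
every $\rhd$-step except possibly the first reduces the size.

\begin{lem}\label{lem:unique}
Assume (T) and (K), and suppose that all terms below $t$ are settled. Then $\NF(t)$ is
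contained in one class. If $t$ is equivalent to a normal term, then $t$ is settled.
\end{lem}

\begin{proof}
Let $t_1\simeq t$ and $v\gets t_1\to v'$. The top of a critical peak is linear and has at most
$2n$ nodes. So the critical pair lemma and (K) give $v\to^*w\sim w'\gets^*v'$. These four
terms are settled, whence $\Phi(v)=\Phi(v')$. For reducible $t_1\simeq t$, denote this common
class by $\varphi(t_1)$. Each element of $\NF(t)$ is either $\simeq t$ or lies in some
$\varphi(t_1)$.

If $t$ is equivalent to a normal term, Lemma~\ref{lem:normal} shows that each $\varphi(t_1)$
is the class of $t$. It also shows that $\NF(s)$ meets this class for every $s\sim t$. Thus $t$
is settled.

Otherwise all terms equivalent to $t$ are reducible. It suffices to prove
$\varphi(t_1)=\varphi(t_2)$ when $t_1,t_2\simeq t$ differ by one associativity step. This step
rearranges two nodes, and we identify the other nodes of $t_1$ and $t_2$ in the natural way.
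Suppose that one of the terms has a redex whose pattern avoids the two nodes. By
left-linearity the other has the corresponding redex, the two reducts are equivalent, and we
are done. If not, choose a redex in each term. The two nodes and the two patterns together
form a connected set in each term. Hence $t_i=C[u_i\sigma]$, where $u_1\sim u_2$ are linear,
reducible, and of size at most $2n+2\le nB$. By (K) they have equivalent normal forms
$w_1,w_2$. Therefore
$\varphi(t_1)=\Phi(C[w_1\sigma])=\Phi(C[w_2\sigma])=\varphi(t_2)$.
\end{proof}

\begin{lem}\label{lem:settled}
Under (T) and (K), every term is settled.
\end{lem}

\begin{proof}
By induction we may suppose that all terms below $t$ are settled. By Lemma~\ref{lem:unique},
$\NF(t)$ lies in a class $N$, and we may assume that all terms equivalent to $t$ are
reducible. We must show that $\NF(s)$ meets $N$ for each $s\sim t$. Note that
\begin{equation}\label{eq:reach}
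\text{if $t\simeq t'\to^+v$ and $s\tto v'\sim v$, then $\NF(s)$ meets $N$,}
\end{equation}
because $v$ is settled and $\Phi(v)=N$.

\emph{Step 1: reduction to covering redexes.}
Suppose that $t$ has a proper slice $C[u\sigma]$ with $u$ not equivalent to a normal term. Then
$u$ is reducible and settled. For a normal form $w$ of $u$ we have $t\to^+C[w\sigma]$.
Write $s=C'[u'\sigma']$ by Lemma~\ref{lem:slice}. Since $u$ is settled, $u'\tto w'$ for some
$w'\sim w$. Thus $s\tto C'[w'\sigma']\sim C[w\sigma]$, and \eqref{eq:reach} applies.

So assume that every proper slice of $t$, and hence of each term equivalent to $t$, is
equivalent to a normal term. By Lemma~\ref{lem:normal}, a term in the class of $t$ with a
reducible proper slice has a proper reduct in the same class. If $t$ itself has one, then
\eqref{eq:reach} applies with $v'=s$. So assume that it has none. By termination, $s$ reduces to
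an equivalent term without reducible proper slices, and we may replace $s$ by that term.
Both $s$ and $t$ are reducible, and the slices determined by their redexes are not proper.
Hence $s$ and $t$ are linear and have covering redexes.

If $|t|\le nB$, then (K) finishes the proof. Otherwise some cluster of $t$ has more than $B$
nodes. Let $+$ be its symbol and $X$ its set of variable summands.

\emph{Step 2: $\pi N=N$ for every permutation $\pi$ of $X$.}
By Lemma~\ref{lem:cover}(2), some $t'\simeq t$ has a redex and, outside its pattern, a variable
sum $T$ of at least three variables of $X$. Let $T_0=y+z$ be a subterm of $T$ with $y,z$
variables. For $U\in\{T_0,T\}$ write $t'=t_U[x:=U]$ with $x$ fresh. The term $t_U$ is below $t$,
and it is reducible by left-linearity. Let $w_U$ be a normal form of $t_U$, and put
$v_U=w_U[x:=U]$. Then $t'\to^+v_U$, so $v_U$ is settled and $\Phi(v_U)=N$.

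Let $\pi$ be a permutation of $X$ that maps $\cV(U)$ onto itself. Then $\pi t_U\sim t_U$, since
$\pi$ only permutes summands of one cluster. As $t_U$ is settled, this gives
$\pi\Phi(t_U)=\Phi(t_U)$, that is, $\pi w_U\sim w_U$. Also $\pi U\sim U$. Hence
$\pi v_U\sim v_U$ and $\pi N=N$.

Thus $N$ is invariant under all permutations of $\cV(T)$ and under all permutations of
$X\setminus\{y,z\}$. These two sets cover $X$, and they intersect because $T$ has a third
variable. So their permutations generate all permutations of $X$.

\emph{Step 3: conclusion.}
By Lemma~\ref{lem:cover}(2), some $s'\simeq s$ has a subterm $y'+z'$ with $y',z'\in X$. Choose a
permutation $\pi$ of $X$ with $\pi y'=y$ and $\pi z'=z$. Write $\pi s'=s_0[x:=T_0]$. Since
$\pi s'\sim t'$, comparison of flattenings gives $s_0\sim t_{T_0}$. As $t_{T_0}$ is settled,
$s_0\tto w'$ for some $w'\sim w_{T_0}$. Therefore
\[
\pi s'\tto w'[x:=T_0]\sim v_{T_0}.
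\]
By \eqref{eq:reach}, $\NF(\pi s')$ meets $N$. Hence $\NF(s)=\NF(s')$ meets $\pi^{-1}N$, which is
$N$ by Step 2.
\end{proof}

\begin{thm}[necessary and sufficient criterion]\label{thm:exact}
Let $\cP$ declare some binary symbols commutative and some others AC. Let $\cS$ be left-linear
and terminating modulo the associativity of the AC-symbols that are roots of its left-hand
sides. Then $\cS$ is Church-Rosser modulo $\cP$ if and only if (K) holds. In particular, the
property is decidable for such $\cS$ and $\cP$.
\end{thm}

\begin{proof}
($\Rightarrow$) Under CRM, convertible normal terms are equivalent.
($\Leftarrow$) By Lemma~\ref{lem:settled}, $\Phi$ is defined on all terms and is invariant under
$\to$ and $\sim$. So convertible terms have equivalent normal forms.
Finally, up to renaming (K) concerns finitely many terms. Each has a finite class and finitely
many reducts, and these can be computed.
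\end{proof}

\begin{cor}\label{cor:C}
For terminating left-linear TRSs, Church-Rosser modulo commutativity of any set of binary symbols
is decidable. This remains true with additional AC-symbols that are not the root of any left-hand
side.
\end{cor}

\begin{proof}
In these cases $\simeq$ is equality.
\end{proof}

\subsection{Examples and limitations}

The criteria of \cite{AT12} and \cite{Hue80} all establish CRM. Hence, under (T), condition (K)
holds whenever one of them applies. The converse fails.

\begin{exa}
The system $\cS_1$ of Example~\ref{ex:tpl} satisfies (T). To see this, take the words of the form
$p^jaw$ over the ordered alphabet $p<a<q$, compared first by length and then lexicographically.
Interpret $\m0$ as $a$, the symbol $+$ as concatenation, $\m s(x)$ as $pxq$, and $\m{tpl}(x)$ as
$a^{4^k}x$, where $k$ is the length of $x$. These operations are strictly monotone, and $+$ is
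associative. The two rules containing $\m s$ preserve length and decrease lexicographically, and
the other rules decrease length. By Example~\ref{ex:tpl2}, $\cS_1$ is CRM and so satisfies (K),
although the earlier criteria fail.
\end{exa}

Theorem~\ref{thm:exact} decides CRM, which is stronger than confluence of $\cS\cup\cP$. A
confluent system may first need additional rules, as supplied by the completion procedure of
\cite{AT12}. We finish by showing that some restriction on $\cP$ is unavoidable.

\begin{thm}\label{thm:undec}
Church-Rosser modulo $\cP$ is undecidable for linear, orthogonal, terminating $\cS$ and linear
reversible $\cP$. This holds even if $\cP$ is given as $\cT'\cup\cT'^{-1}$ for a terminating and
confluent TRS $\cT'$, so that $\sim$ is decidable.
\end{thm}

\begin{proof}
Let $(u_j,v_j)_{j=1}^k$ be an instance of Post's correspondence problem. Regard the letters $c$
and new symbols $\m i_1,\dots,\m i_k$ as unary, and let $\#$ and $\bot$ be constants. Let $\cT$
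consist of the rules
\[
\m g(\m i_j(z),x,y)\to\m g(z,u_j(x),v_j(y)),\quad
\m g(\#,x,y)\to\m f(x,y),\quad
\m f(c(x),c(y))\to\m f(x,y).
\]
Put
\[
\cT'=\cT\cup\{\m h(\m i_j(z))\to\m g(\m i_j(z),\#,\#)\mid 1\le j\le k\},\qquad
\cS=\cT\cup\{\m f(\#,\#)\to\bot\}.
\]
The system $\cS\cup\cT'$ is linear and orthogonal, and it terminates by a lexicographic path
order with $\m h>\m g>\m f$ above the other symbols. So it and its subsystems are terminating and
confluent. Also $\cP=\cT'\cup\cT'^{-1}$ is a linear reversible TRS.

We have $\m h(w)\to^*_{\cT'}\m f(\#,\#)$ exactly when $w$ is a non-empty list of indices, ending in
$\#$, whose reversal is a solution. If there is such a $w$, then $\m h(w)$ and $\bot$ are
convertible $\cS$-normal terms with different $\cT'$-normal forms. So CRM fails.

Suppose there is no solution, and let $t$ be $\cS$-normal. Both sides of each rule of $\cT'$ have
their root in $\{\m f,\m g,\m h\}$, and no rule mentions these symbols below the root. Hence,
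during $\cT'$-reduction of $t$, the original occurrences of $\m f$ and $\m g$ never become roots of
redexes. No occurrence of $\m h$ produces $\m f(\#,\#)$. So the $\cT'$-normal form of $t$ is its
$(\cS\cup\cT')$-normal form. Convertible $\cS$-normal terms therefore have the same
$\cT'$-normal form and are equivalent. As $\cS$ terminates, CRM holds.
\end{proof}

\section{Conclusion}

For terminating left-linear $\cS$, ordering the equational steps themselves gives a sufficient
criterion for Church-Rosser modulo that strictly extends the criteria of Aoto and Toyama and of
Huet (Theorem~\ref{thm:main}). For commutative and AC-symbols, under assumption (T), the property is
characterized by a finite test (Theorem~\ref{thm:exact}). No such test exists for reversible $\cP$
in general (Theorem~\ref{thm:undec}).

Two questions remain open. We do not know whether Church-Rosser modulo AC is decidable under plain
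termination when an AC-symbol is the root of a left-hand side. Nor do we know whether the
exponential bound in (K) can be made polynomial. The criteria have not been implemented.

\end{document}
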